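\documentclass{ifacconf}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Exact Conditions for Data-Driven Decentralized Stabilization of Right-Invertible Large-Scale Systems under Fast Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines exactly how strong an unknown static Lipschitz interconnection can be before decentralized stabilization becomes impossible. The subsystems are linear, stabilizable, and right invertible from control input to interconnection output. Each samples its own state and interconnection input sufficiently fast, on a common clock. For a given graph with scalar interconnection outputs, one decentralized controller globally exponentially stabilizes all interconnections within prescribed Lipschitz bounds if and only if each linear one can be stabilized by a centralized controller that knows it. In particular, any finite coupling strength can be tolerated unless the subsystems on some cycle share an unstable zero. For arbitrary graphs and vector outputs, the exact condition is a local inequality at the unstable zeros. For a finite list of subsystem types, linear periodic controllers attain it with constants independent of the network size. Both conditions are determined by noise-free local data of full rank. The results are applied to a partially actuated spring-mass ring.
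\end{abstract}

\end{frontmatter}

\section{Introduction}

In large-scale systems such as power networks and mechanical structures, the interactions between subsystems are often the hardest part to model. Data-driven decentralized control tries to avoid modeling them: each controller is computed from a local record, and only a bound on the interconnection is used. Building on \cite{DePersis}, \cite{Liao} gave such a design for unknown Lipschitz interconnections, with one linear matrix inequality (LMI) per subsystem, and noted that it may be conservative. Later designs use dissipativity with noisy data \citep{Nakano} or small-gain conditions for infinite networks \citep{Zaker}. These network conditions are sufficient only. When one fails, it is not known whether the cause is the certificate, the decentralization, or the missing model.

Exact answers exist for other kinds of uncertainty. If the uncertainty may be dynamic and time-varying, conditions of small-gain type are necessary \citep{Poolla,Ugrinovskii}. If the plant is linear and time-invariant, periodic control can remove fixed modes \citep{Anderson}, enlarge gain margins \citep{KPT}, and stabilize compact sets of plants by alternating probing and control \citep{Miller}. Static nonlinear interconnections lie between these cases. High gain dominates them under structural conditions such as matching \citep{Siljak}, but it cannot remove the effect of unstable zeros. At a fixed sampling rate, every deterministic feedback law can be defeated by large enough Lipschitz uncertainty, even in a scalar system \citep{XieGuo}; see \cite{LiShi} for networks.

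This paper settles the static Lipschitz case under fast sampling, for stabilizable subsystems that are right invertible from control input to interconnection output. For a scalar output, right invertibility only means that the input affects it. The answer depends on matrices $\Gamma_i(p)$, computed from local data at the unstable zeros $p$.
\begin{enumerate}
\item For arbitrary graphs and Lipschitz bound one, the exact condition is $\|\Gamma_i(p)\|<1$ (Theorem~\ref{thm:any}). The tolerable coupling can exceed that of the LMI, and of every linear time-invariant design by subsystem type, by an arbitrarily large factor.
\item For a given graph with scalar outputs, the exact condition is that every admissible \emph{linear} interconnection gives a stabilizable system (Theorem~\ref{thm:graph}). Nonlinearity, ignorance of the interconnection, and lack of communication together cost nothing in the tolerable bounds.
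\end{enumerate}

The controllers first evaluate the interconnection through very short probes. These let the network solve an equation for a train of longer pulses that cancels the unstable zero dynamics. The pulses repeat values already probed, so their effect is known. The separation of probing from control follows \cite{Miller}. We also borrow the linearizing effect of fast switching from dither theory \citep{Zames}, and the distinction between real and oscillatory modes from positive controllability \citep{Brammer}. The main new steps are to separate the zeros using only nonnegative pulse durations, and to make the network act linearly without a common signal amplitude.

Section 2 gives preliminaries, Section 3 the main results, Section 4 the spring-mass application, and Section 5 the conclusions.

\emph{Notation:} $\|\cdot\|$ is the Euclidean or spectral norm, and $\rho(\cdot)$ is the spectral radius. Dropping the subsystem index denotes the stacked vector or the block-diagonal matrix.

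\section{Preliminaries}
\subsection{System Description}

Consider $M$ subsystems
\begin{align}\label{sys}
\begin{split}
\dot x_i&=A_ix_i+B_iu_i+G_i\phi_i,\\
z_i&=W_ix_i,\qquad \phi=\Phi(z),
\end{split}
\end{align}
where $u_i$ is held constant over sampling intervals of length $h$. The map $\Phi$ is unknown and does not depend on time. The Euler model
\begin{align}\label{euler}
x_i^+=x_i+h(A_ix_i+B_iu_i+G_i\phi_i)
\end{align}
is a discrete-time system of the form studied by \cite{Liao}. Both theorems hold for (\ref{sys}) and for (\ref{euler}).

\begin{assumption}\label{ass}
Each $(A_i,B_i,G_i,W_i)$ belongs to a finite \emph{catalog} of types. For each type, $(A_i,B_i)$ is stabilizable and the rational matrix $W_i(sI-A_i)^{-1}B_i$ has full row rank.
\end{assumption}

A single network always has a finite catalog. The catalog serves to state bounds that are uniform in $M$. We consider two classes of interconnections.

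\emph{Arbitrary graph.} The class $\mathcal F_1$ consists of all $\Phi$ with $\Phi(0)=0$ and Lipschitz constant at most one. Other constants can be absorbed in $W_i$. It contains the interconnections of \cite{Liao}, with edge bounds $W_{ij}$, when $W_j^\top W_j=\sum_iW_{ij}^\top W_{ij}$. Their stability proof applies to all of $\mathcal F_1$.

\emph{Given graph.} Let each $z_j$ be scalar and fix $w_{ij}\ge0$. The class $\mathcal F_w$ consists of all $\Phi$ for which $\phi_i$ stacks vectors $g_{ij}(z_j)$, one for each edge $w_{ij}>0$, with
\[
g_{ij}(0)=0,\qquad \|g_{ij}(a)-g_{ij}(b)\|\le w_{ij}|a-b|.
\]
This is the assumption of \cite{Liao} with $W_{ij}=w_{ij}W_j$, except that self-loops are also allowed.

In either class, let $\mathcal T$ be the set of matrices of the linear members, and let $\bar w>0$ bound their norms. The set $\mathcal T$ is compact, and $t\mathcal T\subset\mathcal T$ for $t\in[0,1]$. For every admissible $\Phi$ and all $z,z'$,
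\begin{align}\label{secant}
\Phi(z)-\Phi(z')=\Theta(z-z')\quad\text{for some }\Theta\in\mathcal T.
\end{align}
Indeed, take a matrix of rank at most one for $\mathcal F_1$, and the secant slopes for $\mathcal F_w$.

\begin{definition}\label{def:stab}
A class of networks is \emph{stabilizable by fast decentralized control} if there are $h_0,c,\lambda>0$ with the following property. For every $h\in(0,h_0]$ there are control laws, independent of $\Phi$, in which $u_i$ depends only on time and on the present and past samples of $x_i$ and $\phi_i$, such that
\[
\|x(t)\|\le ce^{-\lambda t}\|x(0)\|
\]
for every member of the class, every $x(0)$, and all $t\ge0$. For (\ref{euler}), step $k$ corresponds to $t=kh$.
\end{definition}

\subsection{Data Matrices}

Let $U_i,V_i,X_i$ contain samples of $u_i,\phi_i,x_i$. Let $\dot X_i$ contain the corresponding derivatives for (\ref{sys}), or difference quotients for (\ref{euler}). Then $\dot X_i=A_iX_i+B_iU_i+G_iV_i$. As in \cite{Liao}, $W_i$ is known, the data are noise-free, and
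\begin{align}\label{rank}
\begin{bmatrix}U_i^\top&V_i^\top&X_i^\top\end{bmatrix}^\top\text{ has full row rank}.
\end{align}
The data therefore determine $(A_i,B_i,G_i)$.

For $\mathrm{Re}\,p\ge0$, consider complex row vectors $v,\alpha,\beta$ with
\begin{align}\label{zero}
v(\dot X_i-pX_i)=\alpha W_iX_i+\beta V_i.
\end{align}
By (\ref{rank}), this means $v(A_i-pI)=\alpha W_i$, $vB_i=0$, and $vG_i=\beta$. A nonzero solution exists exactly when $p$ is an invariant zero of $(A_i,B_i,W_i)$. We call these finitely many points the \emph{unstable zeros}.

By stabilizability, $\alpha=0$ forces $v=0$ and $\beta=0$. Thus $\beta$ is a linear function of $\alpha$. Extend it by zero on the orthogonal complement of the possible $\alpha$, and write it as $\beta=\alpha\Gamma_i(p)$. Then $\Gamma_i(\bar p)=\overline{\Gamma_i(p)}$, and $\Gamma_i(p)=0$ if $p$ is not a zero of subsystem $i$. For every input, a solution of (\ref{zero}) satisfies
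\begin{align}\label{mode}
v\dot x_i=p\,vx_i+\alpha\big(z_i+\Gamma_i(p)\phi_i\big).
\end{align}

We use the following structure theorem \citep{Morse,Sannuti}. Under coordinate changes, state feedback, and output injection, a right-invertible system is the direct sum of an autonomous part without outputs, a controllable part without outputs, and one chain of integrators per output. Stabilize the controllable part and undo the injection. This gives local coordinates in which
\begin{align}
\dot\eta_i&=P_i\eta_i+L_iz_i+N_i\phi_i,\label{eta}\\
\dot\nu_i&=P_i'\nu_i+L_i'z_i+N_i'\phi_i,\label{nu}\\
\dot\xi_i&=A_i^0\xi_i+B_i^0\tilde u_i+L_i''z_i+N_i''\phi_i.\label{xi}
\end{align}
Here the eigenvalues of $P_i$ have nonnegative real part, $P_i'$ is Hurwitz, and (\ref{eta}) holds for every input. The pair $(A_i^0,B_i^0)$ consists of the chains, and $z_i$ is an invertible linear function of their first states.

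A left eigenvector $v$ of $P_i$ with eigenvalue $p$ gives a solution of (\ref{zero}) with $\alpha=vL_i$ and $\beta=vN_i$. Hence
\begin{align}\label{eig}
vL_i\ne0,\qquad vN_i=vL_i\Gamma_i(p).
\end{align}
In particular, $(P_i,L_i)$ is controllable.

\section{Main Results}

Assumption~\ref{ass} is in force throughout. High gain lets each subsystem set $z_i$ almost instantly, so the difficulty lies in (\ref{eta}). Holding a value $z$ for a short time $a$ near time $t$ has about the same effect as adding $ae^{-Pt}(Lz+N\Phi(z))$ to $\eta(0)$. This leads to a static problem.

\begin{definition}\label{def:prot}
A \emph{pattern} of horizon $T$ is a finite sum $f(s)=\sum_la_le^{-st_l}$ with $a_l\ge0$ and $t_l\in[0,T]$.

A \emph{protocol} has a fixed finite number of rounds and a fixed pattern $F_n$, possibly zero, for each round. Subsystem $i$ is given a vector $y_i$ of the size of $\eta_i$. In round $n$ it chooses a \emph{probe} $z_i^n$ from $y_i$ and its earlier readings, and reads its own part of
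\[
\psi^n=\Phi(z^n)+e^n.
\]
Put $\bar e=\max_n\|e^n\|$. The protocol has \emph{accuracy} $\varepsilon$ if there is $c$ such that, for all admissible $\Phi$, all $y$, and all errors,
\begin{gather}
\Big\|y+\sum_nF_n(P)\big(Lz^n+N\Phi(z^n)\big)\Big\|\le\varepsilon\|y\|+c\bar e,\label{acc}\\
\max_n\|z^n\|\le c(\|y\|+\bar e).\label{amp}
\end{gather}
The triple $(P,L,N)$ is \emph{cancellable} if protocols of every accuracy $\varepsilon>0$ exist with one common horizon.
\end{definition}

\begin{lem}\label{lem:impl}
If $(P,L,N)$ is cancellable, the class is stabilizable by fast decentralized control. The controllers are periodic, and they are linear if the protocols are. The constants depend only on the catalog, on $\bar w$, and on the lengths, patterns, and constants of the protocols.
\end{lem}
\begin{pf}
See Appendix~\ref{app}.
\end{pf}

The next three lemmas supply the parts of a protocol. Let $\chi$ be the least common multiple of the minimal polynomials of all $P_i$ in the catalog.

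\begin{lem}\label{lem:interp}
For each type there is a real polynomial matrix $C_i(s)=\sum_kC_{ik}s^k$ such that $N_i=\sum_kP_i^kL_iC_{ik}$ and $C_i(p)=\Gamma_i(p)$ at every root $p$ of $\chi$.
\end{lem}
\begin{pf}
Omit $i$. Choose a real polynomial matrix $\hat C$ with the required values, and let $\chi_0$ be the square-free part of $\chi$. By (\ref{eig}), every left eigenvector of $P$ annihilates $\hat N=N-\sum_kP^kL\hat C_k$. These eigenvectors span the left kernel of $\chi_0(P)$. Thus $\hat N=\chi_0(P)\tilde N$ for a real matrix $\tilde N$. By controllability, $\tilde N=\sum_kP^kL\tilde C_k$ for a real polynomial matrix $\tilde C$. Take $C=\hat C+\chi_0\tilde C$.
\end{pf}

Factor $\chi=\chi_r\chi_c$ according to its real and nonreal roots. For $\bullet\in\{r,c\}$, let $(P_\bullet,L_\bullet,N_\bullet)$ be the corresponding part of (\ref{eta}), and put $\mathcal A_\bullet=\mathbb R[s]/(\chi_\bullet)$. An absent part is ignored. A real entire function defines an element of $\mathcal A_\bullet$ through its Taylor coefficients at the roots.

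For a basis $f_1,\dots,f_J$ of $\mathcal A_\bullet$, define $S$ by $sf_b=\sum_aS_{ab}f_a$. Let $S_r^0$ be the diagonal matrix of the real roots. Let $S_c^0$ be block diagonal, with a block $\left[\begin{smallmatrix}\mathrm{Re}\,p&-\mathrm{Im}\,p\\ \mathrm{Im}\,p&\mathrm{Re}\,p\end{smallmatrix}\right]$ for each conjugate pair. Roots are repeated according to multiplicity.

\begin{lem}\label{lem:pattern}
(a) Every element of $\mathcal A_c$ is represented by a pattern, and $\mathcal A_c$ has bases with $S$ arbitrarily close to $S_c^0$.

(b) $\mathcal A_r$ has bases with $S$ arbitrarily close to $S_r^0$ that consist of patterns vanishing in $\mathcal A_c$.
\end{lem}
\begin{pf}
Let $k_p$ be the multiplicity of the root $p$, and put
\[
H(s)=\prod_{\mathrm{Im}\,p>0}\Big(1+e^{-\pi(s-\mathrm{Re}\,p)/\mathrm{Im}\,p}\Big)^{k_p}.
\]
Both $H$ and $H-1$ are patterns. The function $H$ vanishes in $\mathcal A_c$ and is positive on the real axis.

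(a) The functions $e^{-st}$, $t\ge0$, span $\mathcal A_c$, as differentiation at $t=0$ shows. A negative sign can be replaced by the factor $H-1$. Hence every element is represented by a pattern. For the basis, scale a real Jordan basis of multiplication by $s$.

(b) Fix $\tau>0$. As coordinates on $\mathcal A_r$, use the first $k_p$ Taylor coefficients at each real root $p$ in the variable $\vartheta=\sqrt\tau(s-p)$. For $0\le j<k_p$, define
\[
b_{pj}(s)=\exp\big(-\tfrac{\tau}{2}(s-p)^2-j\sqrt\tau(s-p)\big).
\]
At $p$ these functions equal $e^{-\vartheta^2/2}e^{-j\vartheta}$. Their coordinates there do not depend on $\tau$ and are linearly independent, by the Vandermonde determinant. Their coordinates at every other root tend to zero as $\tau\to\infty$. So their coordinate matrix tends to an invertible block-diagonal matrix.

On the block of $p$, multiplication by $s$ is multiplication by $p+\vartheta/\sqrt\tau$, which tends to $pI$. For large $\tau$ the $b_{pj}$ therefore form a basis, and $S\to S_r^0$.

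Multiplying a basis by one invertible element does not change $S$. Take
\[
f_{pj}(s)=H(s)\,e^{-st_0+\tau s^2/2}\,b_{pj}(s).
\]
This is a positive multiple of $H(s)e^{-s(t_0-\tau p+j\sqrt\tau)}$. For large $t_0$ it is a pattern, and it vanishes in $\mathcal A_c$.
\end{pf}

The following finite version of the classical method of continuity does not require a contraction.

\begin{lem}\label{lem:cont}
Let $\Psi$ be an $\ell$-Lipschitz self-map of a Euclidean space with $\Psi(0)=0$. Suppose that
\[
\|a-b\|\le\mu\|a-b+t(\Psi(a)-\Psi(b))\|
\]
for all $a,b$ and $t\in[0,1]$. For every $\varepsilon>0$ there is a finite program, depending only on $\ell,\mu,\varepsilon$, that computes from $y$ a vector $a$ with $\|a+\Psi(a)-y\|\le\varepsilon\|y\|$. Each step is an evaluation of $\Psi$ or a linear combination with fixed real coefficients.
\end{lem}
\begin{pf}
We may assume $\ell>0$. Put $\Delta=1/\lceil2\mu\ell\rceil$. We show for $t=0,\Delta,\dots,1$ that $I+t\Psi$ has an inverse $Y_t$, and that for every $\varepsilon'>0$ some program computes $Y_t(y)$ within $\varepsilon'\|y\|$. This is clear for $t=0$. Each such inverse fixes zero and is $\mu$-Lipschitz.

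Assume the claim for $t$. The map $a\mapsto Y_t(y-\Delta\Psi(a))$ contracts by a factor $1/2$, and its fixed point is $Y_{t+\Delta}(y)$. Iterate it from $a=0$, replacing $Y_t$ by a program with $\varepsilon'\le\mu/4$.

If the current error is at most $\mu\|y\|$, then $\|a\|\le2\mu\|y\|$ and $\|y-\Delta\Psi(a)\|\le2\|y\|$. The next error is then at most half the current one plus $2\varepsilon'\|y\|$, and so is again at most $\mu\|y\|$. After $n$ steps it is at most $(2^{-n}\mu+4\varepsilon')\|y\|$. This proves the claim for $t+\Delta$. At $t=1$, the residual is at most $1+\ell$ times the error.
\end{pf}

These parts fit together as follows. Fix a basis of $\mathcal A_\bullet$. Use boldface for $J$-tuples of network vectors, such as $\mathbf z=(z^1,\dots,z^J)$. With $C_k=\mathrm{diag}_i\{C_{ik}\}$, put
\[
\mathbf C=\sum_kS^k\otimes C_k,\qquad \mathbf C_\bullet^0=\sum_k(S_\bullet^0)^k\otimes C_k.
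\]
Both act on each subsystem separately. By Lemma~\ref{lem:interp}, $\mathbf C_r^0$ has diagonal blocks $\Gamma(p)$, and $\mathbf C_c^0$ has diagonal blocks
\begin{align}\label{realrep}
\begin{bmatrix}\mathrm{Re}\,\Gamma(p)&-\mathrm{Im}\,\Gamma(p)\\ \mathrm{Im}\,\Gamma(p)&\mathrm{Re}\,\Gamma(p)\end{bmatrix}.
\end{align}
By controllability, there is a local linear map $y_\bullet\mapsto\mathbf y$ with $y_\bullet=\sum_af_a(P_\bullet)L_\bullet y^a$. Lemma~\ref{lem:interp} and the relation $s^kf_b=\sum_a(S^k)_{ab}f_a$ then give
\begin{multline}\label{identity}
y_\bullet+\sum_af_a(P_\bullet)(L_\bullet z^a+N_\bullet\phi^a)\\
=\sum_af_a(P_\bullet)L_\bullet(\mathbf y+\mathbf z+\mathbf C\boldsymbol\phi)^a.
\end{multline}

\begin{lem}\label{lem:linear}
(a) Suppose that, for all $\Theta^1,\dots,\Theta^J\in\mathcal T$,
\begin{align}\label{invbound}
\big\|\big(I+\mathbf C_\bullet^0\,\mathrm{diag}\{\Theta^1,\dots,\Theta^J\}\big)^{-1}\big\|\le\mu.
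\end{align}
Then $(P_\bullet,L_\bullet,N_\bullet)$ is cancellable by linear protocols that depend only on the catalog, $\bar w$, $\mu$, and the accuracy.

(b) If (\ref{invbound}) holds for $\bullet=r$ and $(P_c,L_c,N_c)$ is cancellable, then $(P,L,N)$ is cancellable. Linearity and independence of $M$ are preserved.
\end{lem}
\begin{pf}
(a) By Lemma~\ref{lem:pattern}, choose a basis of patterns with
\begin{align}\label{close}
\|\mathbf C-\mathbf C_\bullet^0\|\le1/(2\mu\bar w).
\end{align}
The choice is independent of $M$ because the catalog is finite. It fixes the horizon. Let $\Psi(\mathbf z)=\mathbf C(\Phi(z^1),\dots,\Phi(z^J))$. By (\ref{secant}), (\ref{invbound}), and (\ref{close}), Lemma~\ref{lem:cont} applies with $2\mu$ in place of $\mu$.

One evaluation of $\Psi$ takes $J$ probes and local linear operations. The subsystems can therefore run the program on $-\mathbf y$. They finally probe its outputs $z^a$, which receive the patterns $f_a$. All other probes receive the zero pattern. Without reading errors, (\ref{identity}) gives any desired accuracy. The program is a finite composition of Lipschitz maps that fix zero. So all its variables are $O(\|y_\bullet\|)$, and errors change them by $O(\bar e)$. This proves (\ref{acc}) and (\ref{amp}).

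(b) Run a protocol of accuracy $\varepsilon/2$ on $y_c$. From its probes and readings, each subsystem forms its part of
\[
y_r'=y_r+\sum_nF_n(P_r)(L_rz^n+N_r\psi^n).
\]
For some $c'$, we have $\|y_r'\|\le c'(\|y\|+\bar e)$, and $y_r'$ is within $c'\bar e$ of the true remainder in the real modes. Now run the protocol from (a) on $y_r'$ with accuracy $\varepsilon/(2c')$. Its patterns vanish in $\mathcal A_c$, so it does not disturb the first stage.
\end{pf}

We can now give the exact replacement for the local LMI.

\begin{thm}\label{thm:any}
For a catalog satisfying Assumption~\ref{ass}, the following are equivalent.
\begin{enumerate}
\item[(i)] The class of all networks built from the catalog, of all sizes and with all $\Phi\in\mathcal F_1$, is stabilizable by fast decentralized control.
\item[(ii)] For every network of two subsystems from the catalog and every real $\Theta$ with $\|\Theta\|\le1$, the pair $(A+G\Theta W,B)$ is stabilizable.
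\item[(iii)] $\|\Gamma_i(p)\|<1$ for every type and every unstable zero $p$.
\end{enumerate}
In that case one linear periodic controller per type suffices.
\end{thm}
\begin{pf}
(i)$\Rightarrow$(ii). An uncontrollable mode $p$ with $\mathrm{Re}\,p\ge0$ does not decay under any input. The same holds in (\ref{euler}), since $|1+hp|\ge1$.

(ii)$\Rightarrow$(iii). If (iii) fails, then (\ref{zero}) has a solution with $\|\beta\|\ge\|\alpha\|>0$. Here $v\ne0$, because $W_i$ has full row rank. The complex matrix $Z=-\beta^*\alpha/\|\beta\|^2$ satisfies $\|Z\|\le1$ and $\alpha+\beta Z=0$. Couple two copies of this type by $\phi_1+\mathrm i\phi_2=Z(z_1+\mathrm iz_2)$, which is a real linear contraction. By (\ref{mode}), $v(x_1+\mathrm ix_2)$ is an uncontrollable mode with eigenvalue $p$.

(iii)$\Rightarrow$(i). Let $\gamma<1$ be the largest of the norms in (iii). Then $\|\mathbf C_\bullet^0\|\le\gamma$, so (\ref{invbound}) holds for both parts with $\mu=1/(1-\gamma)$ and for every $M$. Apply Lemmas~\ref{lem:linear} and~\ref{lem:impl}.
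\end{pf}

\begin{remark}\label{rem:gap}
The gain over time-invariant design is unbounded. For $\epsilon>0$, take the Euler model of
\[
\dot z=u,\quad \dot\eta_1=\eta_1+z+\phi,\quad \dot\eta_2=(1+\epsilon)\eta_2+z-\phi,
\]
and let $\Phi$ have Lipschitz bound $w$. Here $\Gamma(1)=1$ and $\Gamma(1+\epsilon)=-1$, so the exact condition is $w<1$.

A stabilizing linear time-invariant controller for this type gives a transfer function $\mathcal H$ from $\phi$ to $z$. By (\ref{mode}), $\mathcal H(1+h)=-1$ and $\mathcal H(1+h+h\epsilon)=1$. Stability of all networks of two copies requires $w\|\mathcal H\|_\infty<1$. The Schwarz--Pick lemma then gives
\[
\frac{2w}{1+w^2}\le\frac{h\epsilon}{(1+h)(1+h+h\epsilon)-1}<\frac\epsilon2.
\]
Since $w<1$, this forces $w<\epsilon/2$ for every $h$. The bound applies in particular to the LMI of \cite{Liao}.
\end{remark}

For a given graph, one obstacle remains. At a nonreal zero, the block (\ref{realrep}) couples two probes, and $\Phi$ may have different slopes at them. Condition (\ref{invbound}) then asks for more than stabilizability. The next proof removes this difference by letting each subsystem use a single nonzero pulse height.

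\begin{thm}\label{thm:graph}
Consider a network satisfying Assumption~\ref{ass}, with scalar outputs $z_i$ and $\Phi\in\mathcal F_w$. The following are equivalent.
\begin{enumerate}
\item[(i)] The class is stabilizable by fast decentralized control.
\item[(ii)] $(A+G\Theta W,B)$ is stabilizable for every $\Theta\in\mathcal T$.
\item[(iii)] $\det(I+\Gamma(p)\Theta)\ne0$ for every unstable zero $p$ and every $\Theta\in\mathcal T$.
\end{enumerate}
The constants in (i) depend only on the catalog, on $\bar w$, and on a bound $\mu\ge1$ for all $\|(I+\Gamma(p)\Theta)^{-1}\|$. If all unstable zeros are real, the controllers can be linear and periodic.
\end{thm}
\begin{pf}
(i)$\Rightarrow$(ii) follows as in Theorem~\ref{thm:any}.

(ii)$\Rightarrow$(iii). Suppose the determinant vanishes. Let $\Pi$ be the coordinate projection onto the subsystems that have the zero $p$. Since $\Gamma(p)=\Pi\Gamma(p)$, also $\det(I+\Gamma(p)\Theta\Pi)=0$. A left null vector $\alpha\ne0$ of this matrix satisfies $\alpha=\alpha\Pi$. The outputs are scalar, so each $\alpha_i$ extends to a solution $(v_i,\alpha_i,\beta_i)$ of (\ref{zero}). By (\ref{mode}), $\sum_iv_ix_i$ is an uncontrollable mode for the interconnection $\Theta\Pi\in\mathcal T$.

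(iii)$\Rightarrow$(i). A finite $\mu$ exists by compactness. For $\bullet=r$, the matrix in (\ref{invbound}) is block diagonal with blocks $I+\Gamma(p)\Theta^a$, so (\ref{invbound}) holds. By Lemmas~\ref{lem:linear} and~\ref{lem:impl}, it remains to show that $(P_c,L_c,N_c)$ is cancellable. If all zeros are real, we are done. Below we write $y$ for $y_c$.

Choose a basis of $\mathcal A_c$ satisfying (\ref{close}). By Lemma~\ref{lem:pattern}(a), there are patterns $f_a^+$ and $f_a^-$ representing $f_a$ and $-f_a$. They fix the horizon. By (\ref{realrep}) and (\ref{close}), Lemma~\ref{lem:cont} applies to $\Psi=\mathbf C(I\otimes\Theta)$ for every $\Theta\in\mathcal T$. Given $\varepsilon$, (\ref{identity}) thus yields one program whose outputs $z^a$ satisfy
\begin{align}\label{ideal}
\Big\|y+\sum_af_a(P_c)(L_c+N_c\Theta)z^a\Big\|\le\frac\varepsilon2\|y\|
\end{align}
for every $\Theta\in\mathcal T$. It uses local linear operations and products with $\Theta$. We emulate it in four steps, with a parameter $\Lambda\ge1$ and integers $n,Q$ chosen below.

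\emph{Step 1: Choosing the heights.} Set $R_i^0=\Lambda\|y_i\|$. For $k=0,\dots,n$, probe $R^k$, read $\psi^k$, and set
\[
R_i^{k+1}=\max\{R_i^k,\ \|\psi_i^k\|/(2\bar w)\}.
\]
With $R^{-1}=0$ and $\psi^{-1}=0$, we have
\[
0\le R_i^{k+1}-R_i^k\le\|\psi_i^k-\psi_i^{k-1}\|/(2\bar w).
\]
Hence $\|R^{k+1}-R^k\|\le\frac12\|R^k-R^{k-1}\|+\bar e/\bar w$, and so
\[
\|R^{k+1}-R^k\|\le2^{-k-1}\Lambda\|y\|+2\bar e/\bar w.
\]
Put $R=R^n$ and $\sigma_i=2\bar w(R_i^{n+1}-R_i^n)+\|e_i^n\|$. Then
\begin{align}
\|\Phi_i(R)\|&\le2\bar wR_i+\sigma_i,\label{dom}\\
\|\sigma\|&\le2^{-n}\bar w\Lambda\|y\|+5\bar e,\label{sigma}\\
\|R\|&\le2\Lambda\|y\|+2n\bar e/\bar w.\label{height}
\end{align}
Define $\Theta\in\mathcal T$ by the edge slopes $g_{ij}(R_j)/R_j$, with slope zero if $R_j=0$. Then
\begin{align}\label{onoff}
\Phi(z)=\Theta z\quad\text{whenever }z_j\in\{0,R_j\}\text{ for all }j.
\end{align}

\emph{Step 2: Multiplying by $\Theta$.} Given $\zeta\in\mathbb R^M$, subsystem $j$ clips $\zeta_j$ to $[-R_j,R_j]$ and rounds it to a nearest multiple of $R_j/Q$. Call the result $[\zeta]$. It can be written locally as
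\[
[\zeta]=\frac1Q\sum_{q=1}^Q(\zeta^{q+}-\zeta^{q-}),\qquad \zeta_j^{q\pm}\in\{0,R_j\}.
\]
By (\ref{onoff}), probing these $2Q$ vectors gives $\Theta[\zeta]$ within $2\bar e$. Run the program with this value in place of each product $\Theta\zeta$, and call its outputs $\tilde z^a$.

\emph{Step 3: Bounding the clipping error.} Consider the exact run of the program with the matrix $\Theta$ of Step 1. Call a network vector $b$-\emph{dominated} if it equals $\zeta'+\zeta''$, where $\|\zeta_i'\|\le bR_i/\Lambda$ for all $i$ and $\|\zeta''\|\le b\|\sigma\|$. The input $y$ is $1$-dominated.

Local linear operations preserve domination, with $b$ multiplied by a constant. So do products with $\Theta$. Indeed, $\|\Theta\zeta''\|\le\bar wb\|\sigma\|$. Since $\phi_i$ stacks the edge signals, (\ref{dom}) also gives
\[
\|(\Theta\zeta')_i\|\le\frac b\Lambda\|\Phi_i(R)\|\le\frac{2\bar wb}{\Lambda}R_i+b\sigma_i.
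\]
All variables of the exact run are therefore $b_*$-dominated, for some $b_*$ independent of $\Lambda,n,Q$. Fix $\Lambda=\max\{1,b_*\}$. Clipping is nonexpansive, so an exact variable $\zeta\in\mathbb R^M$ and its emulated value $\tilde\zeta$ satisfy
\[
\|[\tilde\zeta]-\zeta\|\le\|\tilde\zeta-\zeta\|+b_*\|\sigma\|+\|R\|/Q.
\]
Induction along the program gives
\begin{align}\label{emul}
\|[\tilde z^a]-z^a\|\le c\big(\|\sigma\|+\|R\|/Q+\bar e\big),
\end{align}
where $c$ is independent of $n$ and $Q$.

\emph{Step 4: Assigning the patterns.} Encode and probe each $\tilde z^a$ as in Step 2. Give its probes marked $+$ the pattern $f_a^+/Q$, and those marked $-$ the pattern $f_a^-/Q$. All other probes receive the zero pattern. By (\ref{onoff}), the sum in (\ref{acc}) is exactly
\[
\sum_af_a(P_c)(L_c+N_c\Theta)[\tilde z^a].
\]
For large $n$ and $Q$, (\ref{acc}) now follows from (\ref{ideal}), (\ref{sigma}), (\ref{height}), and (\ref{emul}). Every probe has norm at most $\|R\|$, which gives (\ref{amp}). All choices depend only on the catalog, $\bar w$, $\mu$, and $\varepsilon$.
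\end{pf}

Condition (iii) often reduces to a spectral radius. Split the row $\Gamma_i(p)$ into blocks $\Gamma_{ij}(p)$ according to the edges. Let $\Omega(p)$ have entries $\|\Gamma_{ij}(p)\|w_{ij}$ on edges and zero elsewhere.

\begin{cor}\label{cor}
In the setting of Theorem~\ref{thm:graph}, the class is stabilizable by fast decentralized control if $\rho(\Omega(p))<1$ at every unstable zero. At each real unstable zero this inequality is necessary. If no directed cycle, self-loops included, consists of subsystems with a common unstable zero, then the class is stabilizable for all finite bounds $w_{ij}$ on that graph.
\end{cor}
\begin{pf}
The entries of $\Gamma(p)\Theta$ are bounded in modulus by those of $\Omega(p)$, which gives sufficiency. For real $p$, the matrices $\Gamma(p)\Theta$ include $-t\Omega(p)$ for all $t\in[0,1]$. Necessity follows because $\rho(\Omega(p))$ is an eigenvalue of $\Omega(p)$. Finally, row $i$ of $\Omega(p)$ vanishes unless $p$ is a zero of subsystem $i$. Under the cycle condition, $\Omega(p)$ is therefore nilpotent.
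\end{pf}

\begin{remark}
The subsystems exchange no messages during operation. At design time they must agree on a schedule, which depends on the catalog and the bounds. The sampling period $h_0$ also depends on the bounds. If $G_i$ has full column rank in (\ref{euler}), then $\phi_i$ can be recovered from $x_i$ one step later, and the local state is the only measurement needed.
\end{remark}

\begin{remark}
Right invertibility cannot simply be deleted from Theorem~\ref{thm:graph}. For one subsystem (\ref{sys}) with $B=0$ and a self-loop, the implication (ii)$\Rightarrow$(i) would imply Kalman's conjecture, which is false \citep{Bernat}.
\end{remark}

\section{Application to Interconnected Spring-Mass Systems}

\cite{Liao} consider a chain of actuated masses with spring constant $\kappa>0$ and negative drag $b<0$. Close the chain into a ring of $2M$ masses, $M\ge2$, and actuate only every second one. Subsystem $i$ contains an actuated mass at position $s_i$ and an unactuated mass $m_i$ at position $q_i$.

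We use the Euler model. The forces on an actuated mass are known locally or measured as interconnection inputs, so its input can cancel them. What remains is the Euler model of
\begin{align*}
\ddot s_i&=u_i,\qquad z_i=s_i,\\
m_i\ddot q_i&=-bm_i\dot q_i-2\kappa q_i+\kappa s_i+g_i(s_{i+1}),
\end{align*}
with indices modulo $M$. Each $g_i$ is unknown, vanishes at zero, and is $w$-Lipschitz. The nominal spring is $g_i(s)=\kappa s$.

Assumption~\ref{ass} holds. The zeros of subsystem $i$ are the roots of
\[
p^2+bp+2\kappa/m_i=0.
\]
Both are unstable, and $\Gamma_i(p)=1/\kappa$ at each of them. By (\ref{mode}), every stabilizing linear time-invariant local controller leaves a gain of at least $1/\kappa$ from $\phi_i$ to $z_i$. The LMI of \cite{Liao} therefore requires $w<\kappa$, whatever the masses and the sampling period. It cannot certify even the nominal springs.

Theorem~\ref{thm:graph} gives the exact answer under fast sampling.
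\begin{enumerate}
\item If all $m_i$ are equal, then for linear springs with slopes $\theta_i$,
\[
\det(I+\Gamma(p)\Theta)=1-\prod_i(-\theta_i/\kappa).
\]
Stabilization is possible exactly when $w<\kappa$. A centralized controller with a full model cannot improve this bound.
\item If the $m_i$ are not all equal, no zero is shared by the whole ring. By Corollary~\ref{cor}, stabilization is possible for every finite $w$.
\item If two different masses alternate, then $(\Gamma(p)\Theta)^2=0$, and we may take $\mu=1+w/\kappa$. The sampling period, decay rate, and overshoot bound are then independent of $M$.
\end{enumerate}

\section{Conclusions}

For stabilizable, right-invertible subsystems under fast sampling, the limit of decentralized control against static Lipschitz interconnections is set by finitely many matrices that local data determine. In both interconnection classes considered, the only obstruction is a linear interconnection with an uncontrollable unstable mode.

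The controllers establish what is possible and are not tuned for practice. They use high gain, and their transients can be very large. They also rely on the interconnection remaining unchanged between a probe and its repetition. The exact limits remain open at a fixed sampling period, with noisy data, for a given graph with vector outputs, and without right invertibility. The last case includes underactuated subsystems whose whole state enters the interconnection.

\appendix
\section{Proof of Lemma \ref{lem:impl}}\label{app}

Let $T$ be the common horizon. The controller repeats a cycle whose length $T_c\in[T+1,T+2]$ is a multiple of $h$. Fix a protocol whose accuracy satisfies $\varepsilon\|e^{Pt}\|\le1/8$ for $0\le t\le T+2$.

We choose a small $\delta\in(0,1)$, then a large $K\ge1$, then a small $h\le\delta^2/2$. Constants $c$ are independent of all three. Constants $c_\delta$ may depend on $\delta$, and $c_K$ on $\delta$ and $K$. The subsystem matrices are block diagonal with blocks from a finite list, and $\Phi$ is $\bar w$-Lipschitz. Hence no estimate below introduces a dependence on $M$.

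\emph{Reference signal.} At the start of a cycle, set $y=\eta(0)/\delta$. The reference $r(t)$ is piecewise constant and switches only at sampling times.

First, run the protocol. For round $n$, set $r=z^n$ on an interval of length between $\delta^2$ and $2\delta^2$. Take as reading the last sample of $\phi$ before the interval ends.

Second, for each term $ae^{-st}$ of each pattern $F_n$, set $r=z^n$ on an interval of length $\delta a+O(\delta^2)$ within $O(\delta)$ of time $t$. Place these pulses after the probing intervals and without overlap. Set $r=0$ at all other times. For small $\delta$, all pulses end before $T+1/2$.

\emph{Tracking law.} Multiply the $j$th state of each chain in (\ref{xi}) by $K^{1-j}$, and call the result $\bar\xi$. Then $z=W^0\bar\xi$ with $W^0$ independent of $K$. Let $Er$ be the chain state with output $r$ in which only the first states are nonzero. Local linear feedback of $\bar\xi-Er$ places the poles of each chain at $-2K$ and gives
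\begin{align}\label{fast}
\dot{\bar\xi}=KA_s(\bar\xi-Er)+\omega,\qquad \|\omega\|\le c\|\bar\xi\|,
\end{align}
where $\|e^{A_st}\|\le ce^{-t}$. The bound on $\omega$ uses $\|\phi\|\le\bar w\|z\|$.

Apply this feedback at the sampling times. For (\ref{euler}), interpolate the state linearly. In both models, (\ref{eta}), (\ref{nu}), and (\ref{fast}) then hold with an additive error, of size at most $c_K$ times the change in $x$ since the last sample. Let $D$ be its supremum over the cycle, and put $\bar r=\max_n\|z^n\|$. Gronwall's inequality bounds $\|x\|$ and $\|\dot x\|$ over the cycle by $c_K(\|x(0)\|+\bar r)$. Hence
\begin{align}\label{D}
D\le c_Kh(\|x(0)\|+\bar r).
\end{align}

\emph{Tracking error.} Put $V_1(t)=\|\eta(t)\|+\|\bar\xi(t)\|$ and $\Sigma=V_1(0)+\bar r+D$. Variation of constants in (\ref{fast}) gives
\[
\sup\|\bar\xi\|\le c\Sigma+(c/K)\sup\|\bar\xi\|.
\]
Thus $\sup\|\bar\xi\|\le c\Sigma$ for large $K$. On an interval that starts at $t_0$ and on which $r$ is constant, the same formula gives
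\[
\|\bar\xi(t)-Er\|\le c\big(e^{-K(t-t_0)}+1/K\big)\Sigma.
\]
The number of intervals is bounded, and each reading is taken at least $\delta^2/2$ after its interval starts. Therefore
\begin{align}\label{track}
\bar e+\int_0^{T_c}\|z-r\|\,dt+\|\bar\xi(T_c)\|\le\frac{c_\delta}{K}\Sigma.
\end{align}
By (\ref{amp}), $\bar r\le c(V_1(0)/\delta+\bar e)$. For large $K$, (\ref{track}) then yields
\begin{align}\label{Sigma}
\Sigma\le c\big(V_1(0)/\delta+D\big).
\end{align}

\emph{Contraction over a cycle.} Up to an error $cD$, the vector $e^{-PT_c}\eta(T_c)$ equals
\[
\eta(0)+\int_0^{T_c}e^{-Pt}\big(Lz+N\Phi(z)\big)\,dt.
\]
Replacing $z$ by $r$ changes it by at most $c_\delta\Sigma/K$. The probing intervals contribute at most $c\delta^2\bar r$. Over the pulse for a term $ae^{-st}$, the integral of the matrix exponential is $\delta ae^{-Pt}+O(\delta^2)$. Up to a further error $c\delta^2\bar r$, what remains is $\delta$ times the vector in (\ref{acc}). With (\ref{track}) and (\ref{Sigma}), we obtain
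\[
V_1(T_c)\le\big(\tfrac18+c\delta+c_\delta/K\big)V_1(0)+c_\delta D.
\]
Fix $\delta$ and then $K$ so that the bracket is at most $1/4$.

Let $\|\cdot\|_*$ be the norm given by a sum of local quadratic Lyapunov functions for $P'$. By (\ref{nu}) and (\ref{Sigma}), there are $\theta<1$ and $c_1>0$ with
\[
\|\nu(T_c)\|_*\le\theta\|\nu(0)\|_*+c_1(V_1(0)+D).
\]
The norm $V=V_1+\|\nu\|_*/(4c_1)$ therefore satisfies
\[
V(T_c)\le\max\{\tfrac12,\theta\}V(0)+c_\delta D.
\]
By (\ref{D}) and (\ref{Sigma}), $D\le c_KhV(0)$ for small $h$. So, for all sufficiently small $h$, every cycle contracts $V$ by a fixed factor less than one. Within a cycle, $\|x(t)\|\le c_KV(0)$. This proves the estimate in Definition~\ref{def:stab}. Every operation outside the protocol is local and linear, which proves the remaining claims.

\end{document}
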